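\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Exponential Convergence of CAVI for Bayesian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian principal component analysis (BPCA) is usually fitted by coordinate ascent variational inference (CAVI). Datta, Gagnon and Maire proved that, for any number of principal components, CAVI converges exponentially in Kullback--Leibler (KL) divergence near a stationary point satisfying an explicit inequality. Their proof rests on an abstract contraction theorem and twelve auxiliary lemmas. We give a self-contained proof in less than a page. The key observation is that the inequality forces both variational means to vanish at the stationary point. The derivative of a CAVI iteration is then block diagonal, and its norm can be read off. This argument also removes their assumption on the Hessian and gives the explicit rate $e^{-4}$. As a complement, we identify the spectral threshold below which the argument applies, and we show that convergence is global below it.
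\end{abstract}

\section{Introduction}
\subsection{Bayesian principal component analysis}
Principal component analysis (PCA) summarizes a data set by a few principal components (PCs), but does not say how uncertain they are. The probabilistic model of \citet{tipping} and its Bayesian version, BPCA \citep{bishopa}, were designed to supply this information. BPCA describes a centered data matrix $\X\in\mathbb{R}^{n\times d}$, with $n\geqslant d$, by
\[
\X=\Z\W'+\tau_0^{-1/2}\mathbf{E},
\]
where $\Z$, $\W$ and $\mathbf{E}$ are independent. The entries of $\Z\in\mathbb{R}^{n\times k}$ and $\mathbf{E}\in\mathbb{R}^{n\times d}$ are independent standard normal variables, and the rows of $\W\in\mathbb{R}^{d\times k}$ are independent with distribution $\mathcal{N}(0,\Lambda^{-1})$. The precision $\tau_0>0$ and the positive definite diagonal matrix $\Lambda$ are fixed.

The posterior distribution $\pi$ of $(\W,\Z)$ is intractable. Since \citet{bishopb}, it has commonly been approximated by coordinate ascent variational inference (CAVI). The first guarantee on the speed of this algorithm for arbitrary $k$ is the main theorem of \citet[Theorem 2]{datta}. In this paper, we give an elementary proof of that theorem.

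\subsection{Contributions and organization of the paper}
Section \ref{sec:cavi} recalls the CAVI updates, which are the only facts about the model that our proof uses. General convergence rates for CAVI are available under log-concavity \citep{arnese,lavenant}, under a bound on a generalized correlation between the blocks \citep{bpy}, and under transportation-information inequalities \citep{caprio}. \citet{datta} take the second route. They bound the interaction between the blocks from above, bound the symmetric Kullback--Leibler (KL) divergence from below, control the parameters on KL balls, and then invoke results of \citet{bpy} and \citet{zhang}.

We linearize the iteration instead. This is a classical method \citep[Section 10.1]{ortega}. It has been applied to variational inference in other models by \citet{plummer} and \citet{pati}, and at an uninformative fixed point by \citet{ghorbani}. \citet{datta} consider it for $k=1$, where they evaluate the Jacobian numerically. Our new ingredient is the observation that their hypothesis forces the means to vanish, which makes the Jacobian transparent for every $k$.

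\textit{Our contributions are the following.}
\begin{itemize}
\item In Section \ref{sec:main}, we obtain the theorem of \citet{datta} under weaker assumptions and with an explicit rate (Theorem \ref{thm:main} and Corollary \ref{cor:dgm}). The whole proof is Appendix \ref{ap:main}. It uses Taylor's theorem and the formula for the KL divergence between normal distributions.
\item In Section \ref{sec:scope}, we examine the scope of the theorem. Our condition amounts to a sharp threshold on the largest eigenvalue of $\X\X'$, below which CAVI converges from every initialization (Proposition \ref{prop:threshold}). We also record a classical argument that covers non-zero means (Proposition \ref{prop:min}). Neither proposition is needed for Section \ref{sec:main}.
\end{itemize}

\section{Variational inference and CAVI}\label{sec:cavi}
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\lambda_1$ for the largest eigenvalue of $\X\X'$. Recall that $\|A\|_{\op}\leqslant\|A\|$ and $\|AHB\|\leqslant\|A\|_{\op}\|H\|\|B\|_{\op}$.

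As in \citet{datta}, the posterior is approximated by a product of two matrix normal distributions, called \textit{blocks}:
\[
q_{\W}=\mathcal{N}(\mu_{\W},I_d\otimes\Sigma_{\W}),\qquad q_{\Z}=\mathcal{N}(\mu_{\Z},I_n\otimes\Sigma_{\Z}).
\]
In each block, the rows are independent and share a positive definite $k\times k$ covariance matrix. We identify a block with its parameters $(\mu,\Sigma)$. These range over an open subset of the space of pairs $(h,H)$ with $H$ symmetric, normed by $\|(h,H)\|^2=\|h\|^2+\|H\|^2$. For two blocks $q_1=(\mu_1,\Sigma_1)$ and $q_2=(\mu_2,\Sigma_2)$ with $m$ rows, the usual formula for normal distributions reads
\begin{equation}\label{eq:kl}
\KL(q_1\|q_2)=\frac m2\sum_{j=1}^k(s_j-1-\log s_j)+\frac12\big\|(\mu_1-\mu_2)\Sigma_2^{-1/2}\big\|^2,
\end{equation}
where $s_1,\ldots,s_k$ are the eigenvalues of $\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}$. The sum equals $\tr(\Sigma_2^{-1}\Sigma_1)-k-\log\det(\Sigma_2^{-1}\Sigma_1)$, so \eqref{eq:kl} is smooth in the parameters.

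The loss to be minimized is $\Psi(q_{\W},q_{\Z})=\KL(q_{\W}q_{\Z}\|\pi)-\log p(\X)$, where $p(\X)$ is the evidence. Let $p_{\W}$ and $p_{\Z}$ be the priors, and set $\Gamma_{\W}=d\Sigma_{\W}+\mu_{\W}'\mu_{\W}$ and $\Gamma_{\Z}=n\Sigma_{\Z}+\mu_{\Z}'\mu_{\Z}$. Then
\begin{align}
\Psi&=\frac{\tau_0}2\,\mathbb{E}_q\|\X-\Z\W'\|^2+\KL(q_{\W}\|p_{\W})+\KL(q_{\Z}\|p_{\Z})+\text{cst}\label{eq:psi}\\
&=-\tau_0\tr(\mu_{\W}\mu_{\Z}'\X)+\frac12\tr(\tau_0\Gamma_{\W}\Gamma_{\Z}+\Lambda\Gamma_{\W}+\Gamma_{\Z})-\frac d2\log\det\Sigma_{\W}-\frac n2\log\det\Sigma_{\Z}+\text{cst}.\notag
\end{align}
The gradient of $\Psi$ with respect to $q_{\W}$ is
\[
\Big(\mu_{\W}(\Lambda+\tau_0\Gamma_{\Z})-\tau_0\X'\mu_{\Z},\ \ \tfrac d2\big(\Lambda+\tau_0\Gamma_{\Z}-\Sigma_{\W}^{-1}\big)\Big),
\]
and the gradient with respect to $q_{\Z}$ is analogous. They vanish exactly when $q_{\W}=F(q_{\Z})$ and $q_{\Z}=G(q_{\W})$, respectively, where
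\begin{equation}\label{eq:updates}
\begin{aligned}
F(\mu_{\Z},\Sigma_{\Z})&=\big(\tau_0\X'\mu_{\Z}(\Lambda+\tau_0\Gamma_{\Z})^{-1},\ (\Lambda+\tau_0\Gamma_{\Z})^{-1}\big),\\
G(\mu_{\W},\Sigma_{\W})&=\big(\tau_0\X\mu_{\W}(I_k+\tau_0\Gamma_{\W})^{-1},\ (I_k+\tau_0\Gamma_{\W})^{-1}\big).
\end{aligned}
\end{equation}
These smooth maps give the unique minimizer of $\Psi$ over one block when the other is held fixed. Starting from a block $q_{\Z}^{(0)}$, CAVI \citep[Algorithm 1]{datta} applies them in turn:
\[
q_{\W}^{(t+1)}=F(q_{\Z}^{(t)}),\qquad q_{\Z}^{(t+1)}=G(q_{\W}^{(t+1)})=T(q_{\Z}^{(t)}),\qquad\text{where } T=G\circ F.
\]
The set $\mathcal{M}$ of stationary points of $\Psi$ thus consists of the pairs $q^*=(q^*_{\W},q^*_{\Z})$ with $q^*_{\W}=F(q^*_{\Z})$ and $q^*_{\Z}=G(q^*_{\W})$.

\section{Theoretical analysis of CAVI for any $k$}\label{sec:main}
We first recall the hypotheses of \citet{datta}. Let $\gamma_0=(1+e^{-1})/4$, and let $\mathcal{I}$ be the set of parameters for which
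\begin{equation}\label{eq:GC}
\begin{aligned}
\max\bigg\{&\tau_0\big(\|\Sigma_{\W}\|\|\Sigma_{\Z}\|\big)^{1/2}\,\frac{\|\X\|+2\|\mu_{\W}\|\|\mu_{\Z}\|}{\gamma_0},\quad e\tau_0\|\Sigma_{\W}\|\|\Sigma_{\Z}\|\sqrt{nd},\\
&\tau_0\|\Sigma_{\W}\|\|\Sigma_{\Z}\|^{1/2}\,\frac{\sqrt{2de}\,\|\mu_{\Z}\|}{\gamma_0^{1/2}},\quad
\tau_0\|\Sigma_{\W}\|^{1/2}\|\Sigma_{\Z}\|\,\frac{\sqrt{2ne}\,\|\mu_{\W}\|}{\gamma_0^{1/2}}\bigg\}<1.
\end{aligned}
\end{equation}
\begin{Assumption}\label{A1}
Some stationary point lies in $\mathcal{I}$.
\end{Assumption}
\begin{Assumption}\label{A2}
The Hessian of $\Psi$ is invertible at each point of $\mathcal{M}$.
\end{Assumption}

Our analysis involves a single number attached to a stationary point $q^*$:
\[
\rho(q^*)=\max\big\{\tau_0\lambda_1\|P\|_{\op},\ nd\|P\|_{\op}^2\big\},\qquad\text{where } P=\tau_0\Sigma^*_{\W}\Sigma^*_{\Z}.
\]
Let $\mathcal{B}^*_{\Z}(r)$ be the KL ball of blocks $q_{\Z}$ with $\KL(q^*_{\Z}\|q_{\Z})\leqslant r$. To handle both KL divergences and the parameters at once, we measure the error between two blocks by
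\[
\mathcal{E}(q_1,q_2)=\KL(q_1\|q_2)+\KL(q_2\|q_1)+\|\mu_1-\mu_2\|^2+\|\Sigma_1-\Sigma_2\|^2.
\]

\begin{Theorem}[Local exponential convergence]\label{thm:main}
Let $q^*\in\mathcal{M}$ satisfy $\rho=\rho(q^*)<1$, and let $\kappa\in(\rho^2,1)$. Then $\mu^*_{\W}=0$ and $\mu^*_{\Z}=0$. Moreover, there are constants $r^*,C>0$ such that, for all $q^{(0)}_{\Z}\in\mathcal{B}^*_{\Z}(r^*)$ and all $t\geqslant0$,
\begin{equation}\label{eq:main}
\mathcal{E}(q^{(t+1)}_{\W},q^*_{\W})+\mathcal{E}(q^{(t+1)}_{\Z},q^*_{\Z})\leqslant C\kappa^t.
\end{equation}
\end{Theorem}

\begin{Corollary}[{\citealp[Theorem 2]{datta}}, without Assumption \ref{A2}]\label{cor:dgm}
Under Assumption \ref{A1}, take any $q^*\in\mathcal{M}\cap\mathcal{I}$. Then Theorem \ref{thm:main} applies with $\kappa=e^{-4}$. In particular, there are $r^*,C>0$ such that, for all $q^{(0)}_{\Z}\in\mathcal{B}^*_{\Z}(r^*)$ and all $t\geqslant0$,
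\[
\KL(q^{(t+1)}_{\Z}\|q^*_{\Z})\leqslant Ce^{-4t}\qquad\text{and}\qquad\KL(q^{(t+1)}_{\W}\|q^*_{\W})\leqslant Ce^{-4t}.
\]
\end{Corollary}

Both statements are proved in Appendix \ref{ap:main}. The bound \eqref{eq:main} also contains the two companion results of \citet{datta}: convergence of the parameters at rate $\kappa^{t/2}$ (their Corollary 1), and convergence in symmetric KL divergence (their Remark 1). Only the first two entries of \eqref{eq:GC} are used, and nothing is assumed about the rank of $\X$ or the multiplicities of its singular values.

\section{Theoretical analysis of the assumptions}\label{sec:scope}
\subsection{On the stationary point with zero means}
The vanishing of the means is a consequence of \eqref{eq:GC}, so our proof loses no generality. It does affect how the original theorem should be read: its limit is always the fixed point that \citet[Section 2]{datta} regard as trivial. We now determine when this point attracts CAVI. Let $\ell$ be the smallest diagonal entry of $\Lambda$, and let $\lambda_c$ be the larger root of
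\[
(\tau_0\lambda-n)(\tau_0\lambda-d)=\ell\lambda.
\]

\begin{Proposition}\label{prop:threshold}
Exactly one stationary point $q^\circ$ has zero means, and $\rho(q^\circ)<1$ if and only if $\lambda_1<\lambda_c$.
\begin{itemize}
\item[(a)] If $\lambda_1<\lambda_c$, then $\mathcal{M}=\{q^\circ\}$. For any $\kappa\in(\rho(q^\circ)^2,1)$, the bound \eqref{eq:main} holds with $q^*=q^\circ$ from every initialization, with $C$ depending on the initialization.
\item[(b)] If $\lambda_1>\lambda_c$, then there are initializations arbitrarily close to $q^\circ_{\Z}$ from which CAVI does not converge to $q^\circ$.
\end{itemize}
\end{Proposition}

Appendix \ref{ap:scope} contains the proof. The number $\lambda_c$ is not new. \citet{nakajima} computed the global minimizer of $\Psi$ as a truncated and reweighted singular value decomposition of $\X$, and $\sqrt{\lambda_c}$ is their truncation level for the leading component. For $k=1$, $\lambda_c$ is also the number $\beta$ of \citet[Section 3.2]{datta}.

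By Corollary \ref{cor:dgm}, Assumption \ref{A1} places us in case (a), so under that assumption convergence is in fact global. The assumption is not vacuous: since $\Sigma^\circ_{\W}\preceq\Lambda^{-1}$ and $\Sigma^\circ_{\Z}\preceq I_k$ in the positive semidefinite order, it holds whenever $\ell$ is large enough. Priors with $\Lambda\propto I_k$ are allowed. The rotational symmetry that they create is harmless here, because every rotation leaves $q^\circ$ fixed.

\subsection{On minimizers with non-zero means}
When $\lambda_1>\lambda_c$, Assumption \ref{A1} fails. Linearization still works at non-degenerate minimizers, by the classical local theory of alternating minimization \citep{bezdek}.

\begin{Proposition}\label{prop:min}
Let $q^*$ be a local minimizer of $\Psi$ with an invertible Hessian. Then there are $\kappa\in(0,1)$ and $r^*,C>0$ such that \eqref{eq:main} holds for all $q^{(0)}_{\Z}\in\mathcal{B}^*_{\Z}(r^*)$ and all $t\geqslant0$.
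\end{Proposition}

We include the standard argument in Appendix \ref{ap:scope}. Thus Assumption \ref{A2} alone gives exponential convergence near every local minimizer, whatever its means.

\section{Limitations and broader impact}
As in the original theorem, $\tau_0$, $\Lambda$ and $k$ are fixed, and the constants $r^*$ and $C$ are not explicit. We do not treat the critical case $\lambda_1=\lambda_c$. Above the threshold, which is the regime of interest for dimension reduction, Proposition \ref{prop:min} is local and assumes non-degeneracy. We also do not revisit the separate result of \citet{datta} on the directions of the means when $k=1$, which follows from power iteration.

This work is theoretical. Its practical message is that a fit satisfying \eqref{eq:GC} has discarded all of its PCs.

\appendix
\section{Details of the analysis of CAVI dynamics for any $k$}\label{ap:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
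\textit{Step 1: the means vanish.} By \eqref{eq:updates}, stationarity gives $\mu^*_{\W}=\tau_0\X'\mu^*_{\Z}\Sigma^*_{\W}$ and $\mu^*_{\Z}=\tau_0\X\mu^*_{\W}\Sigma^*_{\Z}$. Hence
\begin{equation}\label{eq:mean}
\mu^*_{\Z}=\tau_0\X\X'\mu^*_{\Z}P,
\end{equation}
and so $\|\mu^*_{\Z}\|\leqslant\rho\|\mu^*_{\Z}\|$. Since $\rho<1$, we get $\mu^*_{\Z}=0$, and then $\mu^*_{\W}=0$.

\textit{Step 2: $T$ contracts towards $q^*_{\Z}$.} At a zero mean, the terms $\mu'\mu$ in $\Gamma_{\W}$ and $\Gamma_{\Z}$ are of second order. The derivative of $A\mapsto A^{-1}$ is $H\mapsto-A^{-1}HA^{-1}$. The derivatives of $F$ at $q^*_{\Z}$ and of $G$ at $q^*_{\W}$ are therefore
\[
DF(h,H)=(\tau_0\X'h\Sigma^*_{\W},\,-\tau_0n\Sigma^*_{\W}H\Sigma^*_{\W}),\qquad
DG(h,H)=(\tau_0\X h\Sigma^*_{\Z},\,-\tau_0d\Sigma^*_{\Z}H\Sigma^*_{\Z}).
\]
By the chain rule, the derivative of $T$ at its fixed point $q^*_{\Z}$ is
\[
DT(h,H)=(\tau_0\X\X'hP,\ nd\,P'HP),
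\]
whose operator norm is at most $\rho<\sqrt\kappa$. By the definition of the derivative, there is a closed ball $U$ in the parameter domain, with center $q^*_{\Z}$ and radius $\delta>0$, on which $\|T(q_{\Z})-q^*_{\Z}\|\leqslant\sqrt\kappa\,\|q_{\Z}-q^*_{\Z}\|$. If $q^{(0)}_{\Z}\in U$, all iterates thus stay in $U$, and $\|q^{(t)}_{\Z}-q^*_{\Z}\|^2\leqslant\delta^2\kappa^t$.

\textit{Step 3: from parameters to KL divergences.} The function
\[
f(q_{\Z})=\mathcal{E}(F(q_{\Z}),q^*_{\W})+\mathcal{E}(T(q_{\Z}),q^*_{\Z})
\]
is smooth, non-negative and zero at $q^*_{\Z}$, so its gradient vanishes there. By Taylor's theorem, $f(q_{\Z})\leqslant c\|q_{\Z}-q^*_{\Z}\|^2$ on $U$ for some $c>0$. The left side of \eqref{eq:main} is $f(q^{(t)}_{\Z})$, so \eqref{eq:main} holds with $C=c\delta^2$ whenever $q^{(0)}_{\Z}\in U$.

It remains to see that $U$ contains a KL ball. Suppose that $\KL(q^*_{\Z}\|q_{\Z})\to0$ along a sequence of blocks $q_{\Z}$. All terms in \eqref{eq:kl} are non-negative, and $s-1-\log s$ is bounded away from $0$ outside any neighborhood of $1$. Hence every $s_j\to1$, that is, $\Sigma_{\Z}\to\Sigma^*_{\Z}$. The last term of \eqref{eq:kl} then gives $\mu_{\Z}\to\mu^*_{\Z}$. No such sequence can stay outside $U$, so $\mathcal{B}^*_{\Z}(r^*)\subseteq U$ for some $r^*>0$.
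\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dgm}]
We have $\lambda_1\leqslant\|\X\|^2$ and $\|P\|_{\op}\leqslant\tau_0\|\Sigma^*_{\W}\|\|\Sigma^*_{\Z}\|$. Squaring the first two entries of \eqref{eq:GC} therefore gives $\tau_0\lambda_1\|P\|_{\op}<\gamma_0^2$ and $nd\|P\|_{\op}^2<e^{-2}$. Since $\gamma_0=(e+1)/(4e)<e^{-1}$, we obtain $\rho(q^*)^2<e^{-4}$.
\end{proof}

\section{Details of the analysis of the assumptions}\label{ap:scope}

\begin{proof}[Proof of Proposition \ref{prop:threshold}]
As $n\geqslant d$, the function $g(x)=\tau_0(1/x-n)(1-dx)$ is a decreasing bijection from $(0,1/n)$ onto $(0,\infty)$. Substituting $x=1/(\tau_0\lambda)$ shows that $x_c:=g^{-1}(\ell)=1/(\tau_0\lambda_c)$.

For zero means, the stationarity equations reduce to
\begin{equation}\label{eq:cov}
\Sigma_{\W}^{-1}=\Lambda+\tau_0n\Sigma_{\Z},\qquad\Sigma_{\Z}^{-1}=I_k+\tau_0d\Sigma_{\W}.
\end{equation}
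By the second equation, $\Sigma_{\W}$ and $\Sigma_{\Z}$ commute, and by the first they commute with $\Lambda$. Hence $P=\tau_0\Sigma_{\W}\Sigma_{\Z}$ and $\Lambda\Sigma_{\W}$ are symmetric positive definite, and
\begin{equation}\label{eq:covP}
\Lambda\Sigma_{\W}=I_k-nP,\qquad\Sigma_{\Z}=I_k-dP.
\end{equation}
The spectrum of $P$ thus lies in $(0,1/n)$, and multiplying the two identities gives $\Lambda=g(P)$. So $P$ is the diagonal matrix $g^{-1}(\Lambda)$, and \eqref{eq:covP} determines both covariances. Conversely, the positive diagonal matrices defined in this way satisfy $\tau_0\Sigma_{\W}\Sigma_{\Z}=P$, and hence \eqref{eq:cov}. This proves that $q^\circ$ exists and is unique. Since $\|P\|_{\op}=x_c<1/n$, we have $\rho(q^\circ)=\max\{\lambda_1/\lambda_c,\ nd\,x_c^2\}$, and the second entry is less than $1$.

(a) Let $q^*\in\mathcal{M}$ be arbitrary. Being a product of two positive definite matrices, $P=\tau_0\Sigma^*_{\W}\Sigma^*_{\Z}$ has a basis of real eigenvectors with positive eigenvalues. Let $Pv=xv$ with $v\neq0$, and set $w=\Sigma^*_{\Z}v$, so that $\tau_0\Sigma^*_{\W}w=xv$ and $v'w>0$. By \eqref{eq:updates},
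\[
(\Sigma^*_{\W})^{-1}\succeq\ell I_k+\tau_0n\Sigma^*_{\Z},\qquad(\Sigma^*_{\Z})^{-1}\succeq I_k+\tau_0d\Sigma^*_{\W}.
\]
Evaluating these quadratic forms at $v$ and $w$, respectively, gives
\[
\tau_0(1/x-n)\,v'w\geqslant\ell\|v\|^2,\qquad(1-dx)\,v'w\geqslant\|w\|^2.
\]
The first inequality shows that $x<1/n$. Multiplying the two and applying the Cauchy--Schwarz inequality yields $g(x)\geqslant\ell$, that is, $x\leqslant x_c$. Now \eqref{eq:mean}, which holds at every stationary point, gives $\|\mu^*_{\Z}v\|\leqslant(\lambda_1/\lambda_c)\|\mu^*_{\Z}v\|$. Thus $\mu^*_{\Z}$ annihilates a basis, so both means vanish and $q^*=q^\circ$.

We turn to convergence from an arbitrary initialization. The function $V(q_{\Z})=\Psi(F(q_{\Z}),q_{\Z})$ satisfies
\[
V(T(q_{\Z}))\leqslant\Psi(F(q_{\Z}),T(q_{\Z}))\leqslant V(q_{\Z}),
\]
and the last inequality is strict unless $T(q_{\Z})=q_{\Z}$. By \eqref{eq:psi}, $V$ is bounded below and $\KL(q^{(t)}_{\Z}\|p_{\Z})$ stays bounded. By \eqref{eq:kl}, the iterates therefore remain in a compact subset of the parameter domain. Any limit point $\bar q$ satisfies $V(T(\bar q))=\lim_tV(q^{(t)}_{\Z})=V(\bar q)$, so it is a fixed point of $T$ and equals $q^\circ_{\Z}$. Hence $q^{(t)}_{\Z}\to q^\circ_{\Z}$, and Theorem \ref{thm:main} applies after finitely many steps.

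(b) Let $u$ be a unit eigenvector of $\X\X'$ for $\lambda_1$. Choose $j$ with $\Lambda_{jj}=\ell$, and let $v$ be the $j$th coordinate vector of $\mathbb{R}^k$. Start from $q^{(0)}_{\Z}=(a_0uv',\Sigma^\circ_{\Z})$, with $a_0>0$ arbitrarily small. By induction, all covariance matrices stay diagonal and $\mu^{(t)}_{\Z}=a_tuv'$, where
\[
a_{t+1}=\tau_0^2\lambda_1\big(\Sigma^{(t+1)}_{\W}\Sigma^{(t+1)}_{\Z}\big)_{jj}\,a_t>0.
\]
Convergence to $q^\circ$ would give both $a_t\to0$ and $a_{t+1}/a_t\to\lambda_1/\lambda_c>1$, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:min}]
In orthonormal coordinates for $(q_{\W},q_{\Z})$, write the Hessian of $\Psi$ at $q^*$ as $\left(\begin{smallmatrix}A&B\\B'&S\end{smallmatrix}\right)$. It is positive definite, so $A\succ0$ and $0\preceq B'A^{-1}B\prec S$ by the Schur complement criterion. Differentiating the identities $\nabla_{q_{\W}}\Psi(F(q_{\Z}),q_{\Z})=0$ and $\nabla_{q_{\Z}}\Psi(q_{\W},G(q_{\W}))=0$ at $q^*$ gives $DF=-A^{-1}B$ and $DG=-S^{-1}B'$. Consequently,
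\[
S^{1/2}\,DT\,S^{-1/2}=S^{-1/2}B'A^{-1}BS^{-1/2}
\]
is symmetric with spectrum in $[0,1)$. Thus $DT$ has operator norm $\tilde\rho<1$ with respect to the norm $\|S^{1/2}\cdot\|$. For any $\kappa\in(\tilde\rho^2,1)$, the end of Step 2 and all of Step 3 in Appendix \ref{ap:main} apply unchanged in this norm.
\end{proof}

\end{document}
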